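# Strictly Fair Classification of Gaussian Data with Far Fewer than $1/\epsilon$ Sensitive Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness guarantee that must survive uncertainty in the sensitive attribute is usually obtained through a safety margin. For jointly Gaussian features and attribute, Shah et al. (2023) do this with a robust quadratically constrained quadratic program (QCQP) over Gaussian representations. We determine how far that approach can be improved for binary classification. The dimension is fixed, the feature–target law is known, and the $\chi^2$-dependence between decision and attribute must be at most $\epsilon$ with high probability. Gaussian representations need order $1/\epsilon$ labeled attributes to beat chance by a constant, but general classifiers do not. With $\epsilon^{-1/(k+1)}\ll n\ll\epsilon^{-1/k}$ labels, the optimal accuracy tends to $(1+A_k)/2$, where $A_k$ is an $L^1$ distance from the target to a space of polynomials. For a noiseless halfspace at angle $\theta\in(0,\pi)$ to the attribute, the optimal accuracy is $\frac12+(\frac{\sqrt\pi}{4}+o(1))\sin\theta\sqrt{\log n/\log(1/\epsilon)}$ when $n\to\infty$ and $n=\epsilon^{-o(1)}$. Both converses hold for every learner. For a probit target and a fixed uncertainty set with nonempty interior, the QCQP can be beaten by a power of $\epsilon$ exactly when the target's correlation vector lies outside the homogeneous polynomial hull of the set. We also show that monotonicity (for probit targets) or robustness to a misspecified attribute model restores the $1/\epsilon$ barrier.

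## 1 Introduction

Sensitive attributes are often recorded for only a few individuals, while fairness is required on the whole population. A learner with $n$ labeled attributes then faces the problem

$$\max\ \text{Accuracy}\quad\text{s.t.}\quad \mathbb P(\text{Fairness Loss}\le\epsilon)\ge1-\delta. \tag{1}$$

Shah et al. (2023) analyze such strict guarantees for Gaussian data. They restrict the representation of the features to be Gaussian as well, which reduces fairness to one squared correlation. They then impose the constraint throughout an uncertainty set.

A correlation can be estimated only to precision $n^{-1/2}$, so $n\approx1/\epsilon$ looks like a barrier for any method. We show that in classification it is only the first of a sequence of thresholds, at $n\approx\epsilon^{-1},\epsilon^{-1/2},\epsilon^{-1/3},\dots$. A classifier can be designed so that its unfairness vanishes to high order at the estimated parameter. It is then certifiably fair at a tolerance far below the sampling error. We compute what each order costs in accuracy and prove that no learner pays less. Table 1 gives an instance.

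| Labeled attributes | Gaussian representations | Optimum of (1) |
|---|---|---|
| $n\gg1/\epsilon$ | $100\%$ | $100\%$ |
| $\epsilon^{-1/3}\ll n\ll1/\epsilon$ | $50\%$ | $\approx76.1\%$ |
| $n\to\infty$, $n=\epsilon^{-o(1)}$ | $\frac12+\epsilon^{1/2-o(1)}$ | $\frac12+(\frac{\sqrt\pi}4+o(1))\sqrt{\frac{\log n}{\log(1/\epsilon)}}$ |

*Table 1: Best accuracy as $\epsilon\to0$ for a noiseless halfspace orthogonal to the attribute. The learner is not told of the orthogonality.*

### 1.1 Contributions

We assume jointly Gaussian features and attribute, a fixed dimension, and a known feature–target law.

1. For a fixed uncertainty set and a probit target, we characterize when general classifiers beat the robust QCQP by a power of $\epsilon$ (Theorem 1). For the annular sector of Shah et al., the criterion has a closed form (Corollary 1).
2. For $n$ labeled attributes and any binary target, we find the exact limiting accuracy between consecutive thresholds (Theorem 2). For noiseless halfspaces and subpolynomial $n\to\infty$, we find the optimal rate and its leading constant (Theorem 3). The converses hold at each nonzero interior parameter, not only in the worst case. One algorithm attains both results.
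3. We identify three requirements, each of which brings back the $1/\epsilon$ barrier (Proposition 1).

## 2 Related Work

**Fairness with uncertain or scarce attributes.** Two lines of work bear on our question.

*A. Guarantees through a margin.* Wang et al. (2020) use robust optimization for noisy groups. Zeng et al. (2024) and Hou and Zhang (2024) obtain minimax rates for fair classification. The finite-sample guarantee of Hou and Zhang subtracts a margin of order $n^{-1/2}$ from a disparity that scales like $\sqrt\epsilon$. Lam and Qian (2019) use margins of the same order for general estimated constraints. These methods do not need a Gaussian model, but such margins exceed the tolerance when $n\epsilon\to0$, which is our regime.

*B. Lower bounds for linear methods.* Kaleem (2026) determines the minimax residual of linear concept erasers for Gaussian classes. It is of order $1/n$ in fixed dimension. Our converses cover all nonlinear and randomized classifiers, for which the answer is different.

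**Orthogonality and moment matching.** Making several derivatives in a nuisance parameter vanish is the higher-order Neyman orthogonality of Mackey et al. (2018); see also Bonhomme et al. (2024). Matching Gaussian moments to suppress correlations is central to Diakonikolas et al. (2017). Diakonikolas et al. (2021) use the duality between bounded moment-matching functions and $L^1$ polynomial approximation to prove statistical query lower bounds. Our construction borrows these three ideas. The order $k^{-1/2}$ for Gaussian $L^1$ approximation of the sign function, and its link to entire functions, are due to Ganzburg (2002). Our constant comes from an extremal function described by Vaaler (1985).

The closest work is Shah et al. (2023), whose model, uncertainty sets and notion of strict fairness we use. What is new here is the exact optimum of (1) below the sampling error, including the converses, and the hull criterion.

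## 3 Problem Formulation

Let $x\sim\mathcal N(0,I_d)$ be the whitened features, with $d\ge2$. Let $y\in\{\pm1\}$ be the target, with known regression function $\eta(x)=\mathbb E[y\mid x]$. The sensitive attribute is

$$e_b=\langle b,x\rangle+\sqrt{1-|b|^2}\,\xi,$$

where $\xi\sim\mathcal N(0,1)$ is independent of $(x,y)$. The unknown vector $b$ is the canonical correlation $\mathbf b_{ex}$ of Shah et al.

We call the target *probit* if $y=\operatorname{sgn}\tilde y$, where $\tilde y=\langle b_y,x\rangle+\sqrt{1-|b_y|^2}\,\xi'$, the noise $\xi'$ is an independent standard normal, and $0<|b_y|\le1$. The case $|b_y|=1$ is a *noiseless halfspace*.

**Choice of the loss function.** A classifier is a measurable $f:\mathbb R^d\to[-1,1]$. It uses fresh randomness to output $\hat y\in\{\pm1\}$ with conditional mean $f(x)$. Its accuracy is $(1+\operatorname{Adv}(f))/2$, where $\operatorname{Adv}(f)=\mathbb E[f\eta]$ is its *advantage*.

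**Choice of the fairness measure.** As in Mary et al. (2019) and Shah et al., we measure departure from independence by the $\chi^2$-divergence. For the binary decision it equals

$$\Phi_b(f)=\chi^2(p_{e_b,\hat y}\,\|\,p_{e_b}p_{\hat y})=\frac{\operatorname{Var}(\mathbb E[f\mid e_b])}{1-(\mathbb Ef)^2}, \tag{2}$$

with $0/0=0$.

### 3.1 Uncertain sensitive attributes

Fix $R\in(0,1)$ and $\delta\in(0,1/2)$. A learner is a measurable, possibly randomized map from $n$ independent copies of $(x,y,e_b)$ to a classifier $f$.

**Definition 1 (Strict fairness).** A learner is *strictly fair* if $\mathbb P_b(\Phi_b(f)\le\epsilon)\ge1-\delta$ whenever $|b|\le R$.

If we are instead given an uncertainty set $U$ for $b$, the benchmark is

$$\operatorname{OPT}(U,\epsilon)=\sup\{\operatorname{Adv}(f):\Phi_b(f)\le\epsilon\text{ for all }b\in U\}.$$

In all asymptotic statements, only $n$, $\epsilon$ and the learner vary.

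### 3.2 Gaussian representations

A Gaussian representation is $u=\langle a,x\rangle+\sqrt{1-|a|^2}\,\xi''$, with $|a|\le1$ and fresh standard normal noise $\xi''$. The robust QCQP of Shah et al. is

$$\max_{|a|\le1}\ \langle a,b_y\rangle^2\quad\text{s.t.}\quad\langle a,b\rangle^2\le\epsilon\ \text{ for all }b\in U. \tag{3}$$

The maximal correlation of a Gaussian pair is its absolute correlation. Hence every classifier computed from $u$ satisfies

$$\Phi_b(f)\le\langle a,b\rangle^2\quad\text{and}\quad\operatorname{Var}f\le|a|^2. \tag{4}$$

Shah et al. derive (3) for squared loss on $\tilde y$, and there non-Gaussian predictors cannot beat it. Indeed, a unit-variance predictor whose covariance with $x$ is $a$ has correlations $\langle a,b_y\rangle$ with $\tilde y$ and $\langle a,b\rangle$ with $e_b$, and a squared correlation is at most the $\chi^2$-divergence. A binary target also has higher Hermite components, and these change the answer.

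## 4 Theoretical Results

The feasible set of (3) depends only on which linear forms are small on $U$. For general classifiers, forms of every degree matter. The relevant quantity is the homogeneous extremal function of Siciak (1962).

**Definition 2 (Homogeneous polynomial hull).** Let $\Psi_U(z)=\sup|P(z)|^{1/\deg P}$, where $P$ ranges over nonconstant real homogeneous polynomials with $\sup_U|P|\le1$. The *hull* of $U$ is $\{z:\Psi_U(z)\le1\}$.

We prove the next two results in Appendix B.

**Theorem 1 (Hull threshold).** *Let the target be probit, and let $U$ be a compact subset of the open unit ball with nonempty interior. The following hold as $\epsilon\to0$.*

*(a) The best classifier computed from a representation feasible for (3) has advantage $\Theta(\sqrt\epsilon)$.*

*(b) If $\Psi_U(b_y)<1$, then $\operatorname{OPT}(U,\epsilon)=\Theta(\sqrt\epsilon)$. If $\Psi_U(b_y)=1$, then $\operatorname{OPT}(U,\epsilon)=O(\sqrt{\epsilon\log(1/\epsilon)})$.*

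*(c) If $\Psi_U(b_y)>1$, then $\operatorname{OPT}(U,\epsilon)\ge\epsilon^{1/2-\kappa}$ for some $\kappa>0$ and all small $\epsilon$.*

*(d) If $|b_y|=1$, then $\operatorname{OPT}(U,\epsilon)=\Theta(1/\sqrt{\log(1/\epsilon)})$.*

Part (d) applies to $U=\{|b|\le R\}$, so that rate is available with no labeled attributes at all.

**Corollary 1 (Annular sector).** *Let $d=2$ and $U=\{r(\cos t,\sin t):r_-\le r\le r_+,\ |t-\hat\theta|\le\phi\}$, where $0\le r_-<r_+<1$ and $0<\phi\le\pi/2$. Then $b_y=r_y(\cos\theta_y,\sin\theta_y)$ lies in the hull of $U$ if and only if*

$$r_y\le r_+\quad\text{and}\quad|\sin(\theta_y-\hat\theta)|\le\frac12\Big(\frac{r_y}{r_+}+\frac{r_+}{r_y}\Big)\sin\phi.$$

### 4.1 Uncertainty due to few labeled attributes

We now let the uncertainty shrink with $n$ and allow any binary target.

**Definition 3 (Order-$k$ advantage).** For $b\ne0$, let $V_k(b)$ be the space of mean-zero polynomials in $x$ with total degree at most $k$ in the coordinates orthogonal to $b$. The degree along $b$ is unrestricted. Set

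$$A_k(b)=\inf_{q\in V_k(b)}\mathbb E|\eta-q|=\max\{\operatorname{Adv}(f):|f|\le1,\ \mathbb E[fq]=0\text{ for all }q\in V_k(b)\}. \tag{5}$$

The second equality is Hahn–Banach duality in $L^1$. By (7) below, $A_0(b)$ is the advantage of the best perfectly fair classifier for a known $b$. The next theorem is proved in Appendix D.

**Theorem 2 (Exact accuracy between thresholds).** *Fix an integer $k\ge0$ and $0<|b|<R$, and let $\epsilon\to0$.*

*(a) If $n^{k+1}\epsilon\to\infty$, the algorithm of Section 5 is eventually strictly fair, and its advantage tends to $A_k(b)$ in $\mathbb P_b$-probability.*

*(b) If $n^k\epsilon\to0$, every sequence of strictly fair learners satisfies, for all $\kappa>0$,*
$$\limsup\ \mathbb P_b\big(\operatorname{Adv}(f)>A_k(b)+\kappa\big)\le\delta.$$

*(c) If $\mathbb Ey=0$ and $A_0(b)>0$, then $A_j(b)>0$ for every $j$, and $A_j(b)\to0$ as $j\to\infty$.*

The $\delta$ in (b) is unavoidable in general, since a learner may ignore fairness with probability $\delta$. For a balanced target, (a) and (c) show that if a perfectly fair oracle beats chance, then $\epsilon^{-\beta}$ labels give a constant advantage for every $\beta>0$.

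For halfspaces we can also go below every power of $1/\epsilon$. The proof is in Appendix E.

**Theorem 3 (Sharp law for halfspaces).** *Let $y=\operatorname{sgn}\langle v,x\rangle$ with $|v|=1$. Fix $0<|b|<R$ at angle $\theta\in(0,\pi)$ to $v$. Suppose $n\to\infty$ and $\log(1/\epsilon)/\log n\to\infty$, and put*

$$a^\star=\frac{\sqrt\pi}{2}\,\sin\theta\,\sqrt{\frac{\log n}{\log(1/\epsilon)}}.$$

*Then the following hold for every $\kappa>0$.*

*(a) The algorithm of Section 5, with a suitable order chosen independently of $b$, is eventually strictly fair and has $\mathbb P_b(\operatorname{Adv}(f)\ge(1-\kappa)a^\star)\to1$.*

*(b) Every sequence of strictly fair learners has $\limsup\mathbb P_b(\operatorname{Adv}(f)>(1+\kappa)a^\star)\le\delta$.*

Thus a small advantage $a$ costs $n=(1/\epsilon)^{(4/\pi+o(1))a^2/\sin^2\theta}$ labels, as $a\to0$ with $a^2\log(1/\epsilon)\to\infty$. Under any of the following requirements, it costs $\Omega(a^2/\epsilon)$. See Appendix F.

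**Proposition 1 (When the barrier returns).** *Let $\mathbb Ey=0$, $0<|b|<R$ and $\iota\in(0,1/2)$. There is $C=C(d,R,b,\iota)$ such that $\operatorname{Adv}(f)\le C\sqrt{n\epsilon}$ holds with $\mathbb P_b$-probability at least $1-\delta-\iota$ in cases (a) and (b), and at least $1-2\delta-\iota$ in case (c).*

*(a) The classifier is computed from a learned Gaussian representation with $\mathbb P_{b'}(\langle a,b'\rangle^2\le\epsilon)\ge1-\delta$ for all $|b'|\le R$.*

*(b) The target is probit, and the learner is strictly fair and outputs classifiers that are nondecreasing along $b_y$.*

*(c) For each $t\in[0,1]$, the learner is $\epsilon$-fair with probability at least $1-\delta$ when the attribute is $e_b+t\eta(x)$.*

## 5 Orthogonal-$k$: An Optimal Algorithm

The algorithm imposes higher-order constraints at a single estimate of $b$.

> **Algorithm 1: Orthogonal-$k$.**
> **Input:** an order $k$ and samples $(x^{(i)},e^{(i)})_{i\le n}$.
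> 1. Compute $\hat b=\frac1n\sum_ie^{(i)}x^{(i)}$.
> 2. Round $\hat b/|\hat b|$ to the nearest point $\hat\omega$ of a fixed finite $n^{-1/2}$-net of the unit sphere.
> 3. Output a maximizer in (5) with $b$ replaced by $\hat\omega$.

The net serves only to make the choice of maximizer measurable. Step 3 is an infinite-dimensional linear program, and we make no claim about running time. The following guarantee is proved in Appendix C.

**Proposition 2 (Finite-sample guarantee).** *Let $C_0=4(d+1)/(\delta(1-R^2))$. Orthogonal-$k$ has advantage $A_k(\hat\omega)$, and it is strictly fair whenever $n\ge C_0\,\epsilon^{-1/(k+1)}$.*

## 6 A Worked Example

Let $y=\operatorname{sgn}w$, where $w=\langle v,x\rangle$ and $v\perp b$. This is the geometry in which Shah et al. observe "free fairness". Write $\gamma$ for the standard normal density, and set

$$t_0=\sqrt{2\log2},\qquad f=\operatorname{sgn}(w)\operatorname{sgn}(t_0-|w|).$$

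This function is odd in $w$, and $\mathbb E[fw]=2\gamma(0)-4\gamma(t_0)=0$. Hence $f$ is orthogonal to $V_2(b)$. Moreover $f=\operatorname{sgn}(\eta-q)$ for $q=w/t_0\in V_1(b)$. Therefore

$$A_2(b)\le A_1(b)\le\mathbb E|\eta-q|=\operatorname{Adv}(f)\le A_2(b).$$

Apply Theorem 2(a) with $k=2$ and Theorem 2(b) with $k=1$. Throughout $\epsilon^{-1/3}\ll n\ll1/\epsilon$, the optimal accuracy tends to $\mathbb P(|w|<t_0)\approx0.761$.

For the first row of Table 1, take the unit vector $a\perp\hat b$ closest to $v$. The remaining entries follow from Theorem 3, Proposition 1(a) and Theorem 1(a).

The optimal classifier here reverses the decision for the most extreme individuals. Proposition 1(b) shows that some nonmonotonicity is necessary. The example therefore also shows what a very strict independence requirement rewards when labels are scarce.

## 7 Future Work

First, we have not determined the accuracy inside the windows $n\asymp\epsilon^{-1/k}$, or the best exponent in Theorem 1(c) for noisy targets.

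Second, our constants depend on $d$, and we treat the law of $(x,y)$ as known. Growing dimension and a finite unlabeled sample remain open.

Third, Proposition 1(c) shows that the gains require a model for the attribute. It would be useful to know the corresponding limits for other models and for the separation criterion.

# Appendix

## A Preliminaries

Norms $\|\cdot\|_p$ refer to the Gaussian measure. The constants $c,C>0$ may change between lines and never depend on $n$ or $\epsilon$.

Let $h_j$ be the orthonormal Hermite polynomials. Put $h_\alpha=\prod_ih_{\alpha_i}(x_i)$ and $\hat f(\alpha)=\mathbb E[fh_\alpha]$. For $f\in L^2$ and $b=r\omega$ with $|\omega|=1$, the Hermite addition formula gives

$$F_j(b):=r^j\,\mathbb E[f\,h_j(\langle\omega,x\rangle)]=\sum_{|\alpha|=j}\sqrt{j!/\alpha!}\;\hat f(\alpha)\,b^\alpha. \tag{6}$$

So $F_j$ is a homogeneous polynomial of degree $j$. Since $\mathbb E[h_j(e_b)\mid x]=r^jh_j(\langle\omega,x\rangle)$, we have

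$$\operatorname{Var}(\mathbb E[f\mid e_b])=\sum_{j\ge1}F_j(b)^2. \tag{7}$$

In particular, $\Phi_b(f)\le\epsilon$ implies $|F_j(b)|\le\sqrt\epsilon$ for every $j\ge1$.

We use five published facts.

**(F1)** (Brudnyi and Ganzburg, 1973.) Let $E$ be a measurable subset of a convex body $Q\subset\mathbb R^d$, occupying a fraction $\lambda>0$ of its volume. Then $\sup_Q|P|\le(4d/\lambda)^j\sup_E|P|$ for polynomials $P$ of degree at most $j$.

**(F2)** (Bernstein's inequality.) If $\deg p\le j$ and $|p|\le1$ on $[-1,1]$, then $|p(s)|\le|s+\sqrt{s^2-1}|^j$ for complex $s$, with the branch of modulus at least $1$. By Cauchy's estimate on the unit circle, the coefficients of $p$ are at most $3^j$ in modulus.

**(F3)** (Hypercontractivity.) Real polynomials of degree at most $j$ satisfy $\|p\|_4\le3^{j/2}\|p\|_2$. Hölder's inequality then gives $\|p\|_2\le3^j\|p\|_1$.

**(F4)** (Vaaler, 1985.) The function $G(t)=\frac1\pi\int_0^\pi\cot(s/2)\sin(st)\,ds$ satisfies $\int_{\mathbb R}|G-\operatorname{sgn}|=1$.

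**(F5)** The Hermite functions $\psi_j(w)=\pi^{-1/4}h_j(\sqrt2w)e^{-w^2/2}$ are orthonormal for Lebesgue measure. They satisfy $|\psi_j|\le1$, $\int w^2\psi_j^2=j+\frac12$, and $\int e^{isw}\psi_j(w)\,dw=\sqrt{2\pi}\,i^j\psi_j(s)$. For $t>0$, Mehler's formula gives
$$\sum_je^{-2tj}\psi_j(s)^2=\big(\pi(1-e^{-4t})\big)^{-1/2}e^{-s^2\tanh t}.$$

**Lemma 1 (Degree $k$ corresponds to frequency $\sqrt{2k}$).** *Fix $\iota\in(0,1)$. There are $c,C>0$, depending only on $\iota$, such that the following hold for all $k\ge1$ and real $s$.*

*(a) If $s^2\le2(1-\iota)k$, some complex polynomial $p$ of degree at most $k$ has $\|e^{isw}-p(w)\|_1\le Ce^{-ck}$ and $\|p\|_2\le C3^k$.*

*(b) If $s^2\ge2(1+\iota)k$, then $|\psi_j(s)|\le Ce^{-ck}$ for all $j\le k$.*

*Proof.* (a) The Hermite generating function gives
$$e^{isw}\psi_0(w)=\sum_j\beta_j\psi_j(w),\qquad\beta_j=e^{-s^2/4}\frac{(is/\sqrt2)^j}{\sqrt{j!}}.$$
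The numbers $|\beta_j|^2$ are Poisson probabilities with mean $s^2/2$. For $j>k$ and $t>0$, Chernoff's bound gives $|\beta_j|^2\le\exp(-tj+(1-\iota)(e^t-1)j)$. A small fixed $t$ yields $|\beta_j|\le e^{-cj}$.

Take $p=\sum_{j\le k}\beta_j\psi_j/\psi_0$. Cauchy–Schwarz with the weight $1+w^2$ gives $\int|\psi_j|\le\sqrt{\pi(j+3/2)}$. Since $\gamma$ is a constant multiple of $\psi_0$,
$$\|e^{isw}-p\|_1\le C\sum_{j>k}\sqrt j\,e^{-cj},$$
which is exponentially small in $k$. In particular $\|p\|_1\le C$. Applying (F3) to the real and imaginary parts bounds $\|p\|_2$.

(b) Fix $t>0$ so small that $(1+\iota)\tanh t>t$. Mehler's formula gives $\psi_j(s)^2\le C\exp(2k(t-(1+\iota)\tanh t))$. ∎

**Lemma 2 (Advantage without low frequencies).** *Let $X=\langle v,x\rangle$ with $|v|=1$, and let $0<\zeta\le1\le\sigma$. If a classifier satisfies $|\mathbb E[f\sin(sX)]|\le\zeta$ for all $s\in[0,\sigma]$, then*
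$$\mathbb E[f\operatorname{sgn}X]\le\frac{\sqrt{\pi/2}}{\sigma}+\zeta\Big(1+\log\frac\sigma\zeta\Big).$$

*Proof.* By (F4), $\mathbb E|\operatorname{sgn}X-G(\sigma X/\pi)|\le\gamma(0)\pi/\sigma$, which is the first term. Next,
$$G(\sigma X/\pi)=\int_0^\sigma\frac1\sigma\cot\Big(\frac{\pi s}{2\sigma}\Big)\sin(sX)\,ds,$$
and the weight multiplying $\sin(sX)$ lies in $[0,1/s]$. We also have $|\mathbb E[f\sin(sX)]|\le s\,\mathbb E|X|\le s$. Hence $|\mathbb E[fG(\sigma X/\pi)]|\le\int_0^\sigma\min(s,\zeta)\,ds/s$, which is the second term. ∎

**Lemma 3 (Confidence sets control polynomials).** *Fix $0<|b|<R$ and $\iota\in(0,1/2)$, and use orthonormal coordinates in which $b=(|b|,0,\dots,0)$. Let $E$ be a jointly measurable random set computed from the sample, with $\mathbb P_{b'}(b'\in E)\ge1-\delta$ for all $|b'|\le R$. There is $C=C(d,R,b,\iota)$ such that, with $\mathbb P_b$-probability at least $1-\delta-\iota$, every homogeneous polynomial $P(z)=\sum_{|\alpha|=j}p_\alpha z^\alpha$ of every degree $j\ge1$ satisfies*
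$$|p_\alpha|\le C^j\,n^{(j-\alpha_1)/2}\sup_E|P|.$$
*In particular, with that probability the output of a strictly fair learner satisfies*
$$|\hat f(\alpha)|\le C^{|\alpha|}\,n^{(|\alpha|-\alpha_1)/2}\sqrt\epsilon\quad\text{for all }\alpha\ne0. \tag{8}$$

*Proof.* Given $(x,y)$, the attribute has law $\mathcal N(\langle b,x\rangle,1-|b|^2)$. So the Kullback–Leibler divergence between single samples at $b$ and $b'$ is at most $C_R|b-b'|^2$. Put $\tau=c/\sqrt n$ and $Q=b+[-\tau,\tau]^d$. For small $c$, the cube $Q$ lies in the ball of radius $R$, and Pinsker's inequality gives $\operatorname{TV}(\mathbb P_b,\mathbb P_{b'})\le\iota/2$ for $b'\in Q$. Thus
$$\mathbb P_b(b'\notin E)\le\delta+\iota/2\quad\text{for every }b'\in Q.$$

By Fubini's theorem and Markov's inequality, the probability that $E$ covers less than a fraction $\iota/2$ of $Q$ is at most $(\delta+\iota/2)/(1-\iota/2)\le\delta+\iota$. Outside this event, (F1) gives $\sup_Q|P|\le(8d/\iota)^j\sup_E|P|$ for all $P$ simultaneously.

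Now consider the polynomial $s\mapsto P(|b|,\tau s)$ on $[-1,1]^{d-1}$. By homogeneity, its coefficients are exactly the numbers $p_\alpha|b|^{\alpha_1}\tau^{j-\alpha_1}$. Applying (F2) in each variable bounds them by $3^{j(d-1)}\sup_Q|P|$. This proves the first claim.

For (8), take $E=\{b':|b'|\le R,\ \Phi_{b'}(f)\le\epsilon\}$ and $P=F_j$, and use $j!/\alpha!\ge1$. ∎

## B Proof of Theorem 1 and Corollary 1

### B.1 Proof of Theorem 1: Hull threshold

Write $\Psi=\Psi_U(b_y)$, $v=b_y/|b_y|$, $X=\langle v,x\rangle$ and $r_+=\max_U|b|<1$. Applying (F1) on the unit ball shows that $\Psi<\infty$. The polynomial $|b|^2/r_+^2$ shows that $\Psi\ge|b_y|/r_+$.

Let $s_j=\mathbb E[\operatorname{sgn}(X)h_j(X)]$, so that $s_0=0$ and $\sum_js_j^2=1$. Expanding $\operatorname{sgn}\tilde y$ gives, for all $f\in L^2$,
$$\mathbb E[f\eta]=\sum_{j\ge1}s_jF_j(b_y). \tag{9}$$
For odd $j=2i+1$, integration by parts gives $s_j=2\gamma(0)h_{2i}(0)/\sqrt j$. Since $h_{2i}(0)^2=\binom{2i}{i}4^{-i}\ge1/j$, we have $|s_j|\ge2\gamma(0)/j$.

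**Part (a).** The set $U$ contains a ball, so feasibility forces $|a|\le C\sqrt\epsilon$. As $\mathbb E\eta=0$, (4) gives $\operatorname{Adv}(f)\le|a|$. Conversely, $a=\sqrt\epsilon\,v$ is feasible, and $\operatorname{sgn}u$ has advantage $\frac2\pi\arcsin(\sqrt\epsilon\,|b_y|)$. By (4), this also shows $\operatorname{OPT}(U,\epsilon)\ge c\sqrt\epsilon$.

**Part (b).** A feasible $f$ has $\sup_U|F_j|\le\sqrt\epsilon$, so $|F_j(b_y)|\le\sqrt\epsilon\,\Psi^j$. Also $|F_j(b_y)|\le|b_y|^j$ by (6). Cauchy–Schwarz in (9) gives
$$\operatorname{Adv}(f)^2\le\sum_{j\ge1}\min\big(\epsilon\Psi^{2j},|b_y|^{2j}\big).$$
This is $O(\epsilon)$ if $\Psi<1$. If $\Psi=1$, then $|b_y|\le r_+<1$ and the sum is $O(\epsilon\log(1/\epsilon))$.

**Part (c).** Choose $P$ homogeneous of degree $m$, with $\sup_U|P|\le1$ and $M=|P(b_y)|>1$. For $j\ge1$, put
$$Q(b)=\langle v,b\rangle P(b)^{2j}=\sum_\alpha Q_\alpha b^\alpha.$$
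This polynomial has odd degree $D=2mj+1$, and $\sup_U|Q|\le1$. Let $g=\sum_\alpha\sqrt{\alpha!/D!}\,Q_\alpha h_\alpha$. The polynomials (6) associated with $g$ equal $Q$ in degree $D$ and vanish in all other degrees.

The sum of absolute coefficients is submultiplicative, so $\|g\|_2\le\sum|Q_\alpha|\le C^j$. By (F3), $\|g\|_4^2\le\Lambda^j$ for some $\Lambda>1$ independent of $j$. Let $\bar g$ be $g$ clipped to $[-\Lambda^j,\Lambda^j]$. Then $|g-\bar g|\le g^2/\Lambda^j$, and so $\|g-\bar g\|_2\le1$.

The classifier $f=\pm\bar g/\Lambda^j$ is odd and hence has mean zero. With the appropriate sign, (7) and (9) give
$$\sup_{b\in U}\sqrt{\Phi_b(f)}\le2\Lambda^{-j},\qquad\operatorname{Adv}(f)\ge\big(|s_D|\,|b_y|\,M^{2j}-1\big)\Lambda^{-j}.$$
Take the least $j$ with $2\Lambda^{-j}\le\sqrt\epsilon$. Then $\Lambda^{-j}\ge\sqrt\epsilon/(2\Lambda)$. For small $\epsilon$, the advantage is therefore at least $M^j\sqrt\epsilon\ge\epsilon^{1/2-\kappa}$, where $\kappa=\log M/(2\log\Lambda)$.

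**Part (d).** For $f=\sin(\sigma X)$, we have
$$\mathbb E[f\mid e_b]=e^{-\sigma^2(1-\langle v,b\rangle^2)/2}\sin(\sigma\langle v,b\rangle e_b).$$
So $f$ is feasible when $\sigma^2=\log(1/\epsilon)/(1-r_+^2)$. Integration by parts and the Riemann–Lebesgue lemma give
$$\mathbb E[\sin(\sigma X)\operatorname{sgn}X]=\frac{2\gamma(0)+o(1)}\sigma\quad\text{as }\sigma\to\infty. \tag{10}$$
This proves the lower bound.

For the upper bound, let $f$ be feasible, and put $f_0=f-\mathbb Ef$ and $k=\lfloor c_1\log(1/\epsilon)\rfloor$. For $s\in[0,\sqrt k]$, take $p$ from Lemma 1(a) with $\iota=1/2$. Since $\Psi>1$ here,
$$|\mathbb E[f_0\,p(X)]|\le\|p\|_2\Big(\sum_{j=1}^kF_j(v)^2\Big)^{1/2}\le C\sqrt k\,(3\Psi)^k\sqrt\epsilon.$$
This is at most $e^{-k}$ for a small fixed $c_1$ and all small $\epsilon$. Hence
$$|\mathbb E[f\sin(sX)]|\le|\mathbb E[f_0e^{isX}]|\le Ce^{-ck}.$$
Lemma 2 with $\sigma=\sqrt k$ gives $\operatorname{Adv}(f)\le C/\sqrt k$. ∎

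### B.2 Proof of Corollary 1: Annular sector

Rotate so that $\hat\theta=0$. Put $s=\max(1,|\sin\theta_y|/\sin\phi)$ and $B=s+\sqrt{s^2-1}$. We claim that $\Psi_U(b_y)=Br_y/r_+$. Solving $Br_y\le r_+$ then gives the corollary.

For the lower bound, let $T_{2j}$ be the Chebyshev polynomial, which is even. In polar coordinates, $(r/r_+)^{2j}T_{2j}(\sin t/\sin\phi)$ is a homogeneous polynomial of degree $2j$ bounded by $1$ on $U$. If $s>1$, let $j\to\infty$. If $s=1$, use $(r/r_+)^2$ instead.

For the upper bound, let $P$ be homogeneous of degree $j$ with $\sup_U|P|\le1$. The form $P(b_1,b_2)^2+P(b_1,-b_2)^2$ is even in both variables. On the circle of radius $r_+$, it is therefore a polynomial of degree at most $2j$ in $\sin t/\sin\phi$. This polynomial is bounded by $2$ on $[-1,1]$. By (F2), $P(b_y)^2\le2(Br_y/r_+)^{2j}$. Applying this to powers of $P$ removes the factor $2$. ∎

## C Proof of Proposition 2: Finite-sample guarantee

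The advantage is $A_k(\hat\omega)$ by (5). For fairness, write $b=s\hat\omega+t\nu$, where $\nu\perp\hat\omega$ is a unit vector and $t\ge0$. Let
$$c_{i,l}=\mathbb E[f\,h_i(\langle\hat\omega,x\rangle)\,h_l(\langle\nu,x\rangle)].$$
Orthogonality to $V_k(\hat\omega)$ gives $c_{i,l}=0$ when $l\le k$ and $(i,l)\ne(0,0)$. If $t=0$, then $\Phi_b(f)=0$. Otherwise put $\lambda=(1-s^2)/t^2\ge1$. For $j\ge1$, (6) and Cauchy–Schwarz give
$$F_j(b)^2\le\Big(\sum_{l>k}\binom jl s^{2(j-l)}t^{2l}\Big)\sum_lc_{j-l,l}^2\le\lambda^{-(k+1)}(s^2+\lambda t^2)^j\sum_lc_{j-l,l}^2.$$
Here $s^2+\lambda t^2=1$. Summing over $j\ge1$ and using $\operatorname{Var}f\le1-(\mathbb Ef)^2$, we obtain
$$\Phi_b(f)\le\Big(\frac{t^2}{1-R^2}\Big)^{k+1}.$$

It remains to bound $t$. We have $\mathbb E|\hat b-b|^2=(d+|b|^2)/n$. By Markov's inequality, $|\hat b-b|^2\le(d+1)/(n\delta)$ with probability at least $1-\delta$. The projection of $b$ on the line through $\hat b$ has norm at most $1$ and is within $|\hat b-b|$ of $b$. Hence $t\le|\hat b-b|+n^{-1/2}$. On the event above, $\Phi_b(f)\le(C_0/n)^{k+1}\le\epsilon$. ∎

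## D Proof of Theorem 2: Exact accuracy between thresholds

**Part (a).** Strict fairness follows from Proposition 2. Since $n\to\infty$, we have $\hat\omega\to b/|b|$ in probability. For a rotation $O$, (5) gives
$$|A_k(Ob)-A_k(b)|\le\|\eta\circ O-\eta\|_1.$$
The right side tends to $0$ as $O\to I$, because bounded continuous functions are dense in $L^1$. So $A_k(\hat\omega)\to A_k(b)$ in probability.

**Part (b).** Fix $q\in V_k(b)$ with $\|\eta-q\|_1\le A_k(b)+\kappa/2$. In the coordinates of Lemma 3, $q$ is a finite combination of polynomials $h_\alpha$ with $\alpha\ne0$ and $|\alpha|-\alpha_1\le k$. On the event (8),
$$\operatorname{Adv}(f)\le\|\eta-q\|_1+|\mathbb E[fq]|\le A_k(b)+\kappa/2+C\sqrt{n^k\epsilon}.$$
The last term tends to $0$. So the limit superior is at most $\delta+\iota$, and $\iota$ is arbitrary.

**Part (c).** Mean-zero polynomials are dense among mean-zero functions in $L^1$, so $A_j(b)\to0$.

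Suppose $A_j(b)=0$ for some $j$. Write $x=(z,w)$ with $z$ along $b$, and take $q_i\in V_j(b)$ converging to $\eta$ in $L^1$. Along a subsequence, $q_i(z,\cdot)\to\eta(z,\cdot)$ in $L^1$ for almost every $z$. Polynomials of degree at most $j$ in $w$ form a finite-dimensional, hence closed, subspace. So $\eta(z,\cdot)$ is a bounded polynomial and is constant. Thus $\eta$ is a mean-zero function of $z$ alone. This gives $A_0(b)=0$, a contradiction. ∎

## E Proof of Theorem 3: Sharp law for halfspaces

Put $K=\log(1/\epsilon)/\log n$ and $X=\langle v,x\rangle$, and fix $\iota\in(0,1/2)$.

### E.1 Achievability

Use the order $k=\lceil\log(1/\epsilon)/\log(n/C_0)\rceil-1$. Proposition 2 gives strict fairness for large $n$, and $k/K\to1$. The angle between $\hat\omega$ and $v$ tends to $\theta$ in probability. It therefore suffices to show that, for unit vectors $\omega$ at angle $\vartheta$ to $v$,
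$$A_k(\omega)\ge\Big(\frac{\sqrt\pi}2-o(1)\Big)\frac{\sin\vartheta}{\sqrt k}\quad\text{as }k\to\infty, \tag{11}$$
uniformly over $\sin\vartheta\ge\frac12\sin\theta$.

Write $X=z\cos\vartheta+w\sin\vartheta$, where $z=\langle\omega,x\rangle$ and $w$ is an orthogonal coordinate. Fix an integer $L$, and let
$$S(t)=\sum_{l\le L,\ l\text{ odd}}a_l\sin(lt),\qquad a_l=\frac4{\pi l}\Big(1-\frac l{L+1}\Big).$$
This is a Fejér mean of the square wave, so $|S|\le1$. Put $\sigma=\sqrt{2(1+\iota)k}/\sin\vartheta$ and $g(z,w)=S(\sigma X)$. Define the correction
$$\Pi g(z,w)=\sum_{j\le k}\psi_j(w)\int g(z,w')\psi_j(w')\,dw'.$$

The functions $\psi_0,\dots,\psi_k$ span $\{p\gamma:\deg p\le k\}$. So for every $z$, the function $(g-\Pi g)(z,\cdot)$ is orthogonal under the Gaussian measure to all polynomials of degree at most $k$. Integrating out the other coordinates shows that $g-\Pi g$ is orthogonal to $V_k(\omega)$.

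The frequencies of $g$ in $w$ are $\pm l\sqrt{2(1+\iota)k}$ with $1\le l\le L$. By (F5) and Lemma 1(b), $\|\Pi g\|_\infty\le Cke^{-ck}$, with constants depending only on $L$ and $\iota$. Hence
$$f=\frac{g-\Pi g}{1+\|\Pi g\|_\infty}$$
is feasible in (5). By (10),
$$\operatorname{Adv}(f)=\frac{2\gamma(0)}\sigma\Big(\sum_l\frac{a_l}l+o(1)\Big),$$
uniformly over the stated angles.

As $L\to\infty$, $\sum_la_l/l\to\frac4\pi\cdot\frac{\pi^2}8=\frac\pi2$. Also
$$\frac{\pi\gamma(0)}\sigma=\frac{\sqrt\pi}2\cdot\frac{\sin\vartheta}{\sqrt{(1+\iota)k}}.$$
Since $L$ and $\iota$ are arbitrary, (11) follows.

### E.2 Converse

Choose coordinates with $z=x_1$ along $b$ and $w=x_2$, so that $X=z\cos\theta+w\sin\theta$. Work on the event (8), which has probability at least $1-\delta-\iota$. Put $f_0=f-\mathbb Ef$ and
$$k=\lfloor(1-\iota)K\rfloor,\qquad k_1=\lceil k/\sin^2\theta\rceil,\qquad\sigma=\frac{\sqrt{2(1-\iota)k}}{\sin\theta}.$$

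Let $s\in[0,\sigma]$. Lemma 1(a) approximates $e^{isz\cos\theta}$ by a polynomial $p_1(z)$ of degree at most $k_1$. It also approximates $e^{isw\sin\theta}$ by a polynomial $p_2(w)$ of degree at most $k$. Since $z$ and $w$ are independent,
$$\|e^{isX}-p_1p_2\|_1\le\|e^{isz\cos\theta}-p_1\|_1+\|p_1\|_1\,\|e^{isw\sin\theta}-p_2\|_1\le Ce^{-ck},$$
and $\|p_1p_2\|_2\le C3^{k_1+k}$.

The product $p_1p_2$ involves only the basis elements $h_i(z)h_l(w)$ with $i\le k_1$ and $l\le k$. The constant coefficient of $f_0$ is zero. By (8), its other coefficients in this range are at most $C^{k_1+k}n^{k/2}\sqrt\epsilon$. Now use Cauchy–Schwarz, $k_1=O(k)$ and $\epsilon=n^{-K}$ to get
$$|\mathbb E[f_0\,p_1p_2]|\le C^Kn^{(k-K)/2}\le(Cn^{-\iota/2})^K\le e^{-K}$$
for large $n$. It follows that
$$|\mathbb E[f\sin(sX)]|\le|\mathbb E[f_0e^{isX}]|\le Ce^{-ck}\quad\text{for all }s\in[0,\sigma].$$

Lemma 2 now gives
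$$\operatorname{Adv}(f)\le\frac{\sqrt{\pi/2}}\sigma+O(ke^{-ck})=\frac{1+o(1)}{1-\iota}\,a^\star.$$
For every sufficiently small $\iota$, this is eventually below $(1+\kappa)a^\star$. So the limit superior in (b) is at most $\delta+\iota$. Let $\iota\to0$. ∎

## F Proof of Proposition 1: When the barrier returns

**Case (a).** Apply Lemma 3 with $E=\{b':\langle a,b'\rangle^2\le\epsilon\}$ and $P=\langle a,\cdot\rangle$. This gives $|a|\le C\sqrt{n\epsilon}$. Since $\mathbb E\eta=0$, (4) gives $\operatorname{Adv}(f)\le|a|$.

**Case (b).** Let $X=\langle b_y,x\rangle/|b_y|$ and $g(X)=\mathbb E[f\mid X]$. The function $g$ is nondecreasing. So $D(t)=(g(t)-g(-t))/2$ is nonnegative and nondecreasing for $t\ge0$. Since $\eta$ is an odd function of $X$ bounded by $1$, we have $\operatorname{Adv}(f)\le\mathbb ED(|X|)$. Chebyshev's association inequality gives
$$\mathbb E[fX]=\mathbb E\big[D(|X|)\,|X|\big]\ge\sqrt{2/\pi}\;\mathbb ED(|X|).$$
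Finally, (8) with $|\alpha|=1$ bounds $\mathbb E[fX]$ by $C\sqrt{n\epsilon}$.

**Case (c).** Put $t=c/\sqrt n\le1$ and $e'=e_b+t\eta(x)$. The Kullback–Leibler divergence between the two sample laws is at most $nt^2/(2(1-R^2))$. For small $c$, their total variation distance is at most $\iota$. So with $\mathbb P_b$-probability at least $1-2\delta-\iota$, the output is $\epsilon$-fair for both attributes.

Formula (2) holds for any attribute. On this event, Cauchy–Schwarz therefore gives $|\operatorname{Cov}(f,e_b)|\le\sqrt\epsilon$ and $|\operatorname{Cov}(f,e')|\le2\sqrt\epsilon$. Subtracting yields $t\operatorname{Adv}(f)\le3\sqrt\epsilon$. ∎
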